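# Constant Skew Reflection Attains the Dirichlet Rate in Constrained Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew-reflected non-reversible Langevin dynamics (SRNLD) samples a density on a convex domain, with an anti-symmetric matrix twisting both the drift and the boundary reflection. It is known to converge no more slowly than the reversible dynamics. We study how much faster it can be when the matrix is constant. On a box of even dimension, we construct constant matrices, independent of the target, whose rates are asymptotically at least the principal Dirichlet eigenvalue for every Lipschitz potential. For the uniform law we find the optimal relaxation time exactly. On the $d$-dimensional cube, the best speed-up is $d$, up to an exponentially small relative error, if $d$ is even, and at most $12/\pi^2$ if $d$ is odd. The Dirichlet bound extends to every convex polytope after adding at most four uniformly distributed coordinates, and to every bounded convex domain after adding $3d$. For almost every linear potential on an even-dimensional polytope, the acceleration is unbounded. The results concern continuous time and large matrices.

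## 1 Introduction

Let $\mathcal C\subset\mathbb R^d$ be a bounded convex domain with outer unit normal $\mathbf n$. Constrained sampling asks for samples from

$$\mu(dx)\propto e^{-f(x)}dx,\qquad x\in\mathcal C .$$

Projected Langevin Monte Carlo [BEL18] discretizes a reversible diffusion with normal reflection. Du, Feng, Tu, Wang and Zhu [DFTWZ25] broke reversibility with an anti-symmetric matrix $J$. Up to the normalization of the boundary local time $L$, their dynamics (SRNLD) is

$$dX_t=-(I+J)\nabla f(X_t)\,dt+\sqrt2\,dW_t-(I+J)\mathbf n(X_t)\,L(dt).\tag{1.1}$$

They proved that its convergence rate is at least that of the case $J=0$, and they noted that the size of the gain is hard to determine. Wang, Tu, Wang and Zhu [WTWZ25] obtained variance reduction for state-dependent fields with $J\mathbf n=0$ on the boundary. They describe the optimal choice of $J$ for non-quadratic potentials as open.

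Without constraints, the question goes back to Hwang, Hwang-Ma and Sheu [HHS93, HHS05]. For a Gaussian target, Lelièvre, Nier and Pavliotis [LNP13] showed that the best constant $J$ replaces the *minimum* of the $d$ one-dimensional rates by their *mean*. In particular, it cannot improve the rate for a standard Gaussian. Recent work treats perturbations of a Gaussian [ZMSZ26] and gives acceleration factors for a linearized penalized dynamics [ADW26].

We show that a reflecting boundary changes the answer. Our results are these.

- **The Dirichlet rate for every target.** On an even-dimensional box, one sequence of constant matrices has rates asymptotically at least the principal Dirichlet eigenvalue, for all Lipschitz $f$ (Theorem 2.2). The same holds on every polytope with at most four auxiliary coordinates, and on every bounded convex domain with $3d$.
- **An exact optimum for a non-Gaussian target.** For the uniform law this sequence minimizes the relaxation time, even among state-dependent fields. On an even-dimensional box, the optimal rate is the *sum* of the one-dimensional rates, up to a relative error $(8/\pi^2)^d$ (Corollary 3.1).
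- **Removal of energy barriers.** On $(-1,1)^d$ with $d$ even, every rate below $\pi^2d/4$ is attained for every smooth concave or multilinear $f$, at every temperature. Some of these targets are exponentially slow for every field with $J\mathbf n=0$ (Section 3.2).
- **Unbounded acceleration.** On any even-dimensional polytope, for almost every linear $f$ and almost every $J$, the spectral gap for $aJ$ tends to infinity with $a$ (Theorem 2.3).

The closest methods are those for large drifts [BHN05, CKRZ08, FHPS10], from which we borrow the compactness argument reducing such limits to $H^1$ invariants of a flow. Relaxation-enhancing flows are applied to sampling in [FLLX26]. In the plane, nearly tangential reflection is known to identify the whole boundary with one point [BCMR17]; there the boundary is a single orbit.

In higher dimension, the relevant flow is the characteristic flow $J\mathbf n$ on the boundary (see [CH21] for polytopes). Ergodicity of conservative systems can be produced by perturbation in a function space [Ka73, GE27]. Here the domain is given and only finitely many entries can be chosen. We do not prove ergodicity. We use the edges of the domain to make two different flows act on the same invariant function, and we show that together they force it to be constant.

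Section 2 contains the theorems and their proofs. Section 3 applies them to specific targets.

## 2 Main Results

Let the state space $K$ be bounded, open and convex, with surface measure $\sigma$. Let $f$ be Lipschitz on $K$, and let $\mu\propto e^{-f}$. Since $K$ may have corners, we define SRNLD by the form

$$\mathcal E_J(u,h)=\int_K\langle\nabla u,(I+J)\nabla h\rangle\,d\mu,\qquad u,h\in H^1(K).$$

Its generator is $\mathcal Lu=\Delta u-\langle\nabla u,(I+J)\nabla f\rangle$, with $\langle\nabla u,(I+J)\mathbf n\rangle=0$ in the weak sense. This is the generator of (1.1) found in [DFTWZ25]; see [Wil87] for such reflections in polyhedra. The same definition applies to Lipschitz anti-symmetric fields $J(x)$ with $\nabla\cdot J=0$, which we call *admissible*.

Write $\mathcal E(u)=\int|\nabla u|^2d\mu$. The semigroup $P_t$ is Markov and preserves $\mu$. The form has numerical range in the sector $|\mathrm{Im}|\le\|J\|\,\mathrm{Re}$, so $P_t$ is a holomorphic contraction for $|\arg t|<\pi/2-\arctan\|J\|$ [Kat95, Theorem IX.1.24]. The energy identity and Cauchy's estimate give

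$$\frac{d}{dt}\|P_tu\|^2_{L^2(\mu)}=-2\mathcal E(P_tu),\qquad\|\mathcal LP_t\|\le\frac{1+\|J\|}{t}.\tag{2.1}$$

We measure convergence by

$$\gamma_J(t)=\|P_t-\mu\|_{L^2(\mu)\to L^2(\mu)},\qquad\tau_J=\int_0^\infty\gamma_J(t)\,dt,$$

and call $\tau_J$ the relaxation time. The spectral gap $\lambda_J$ is the infimum of the real parts of the nonzero eigenvalues of $-\mathcal L$. In the reversible case $\tau_0=1/\lambda_0$. Finally, let

$$\lambda_D(K,f)=\inf_{g\in H^1_0(K)\setminus\{0\}}\frac{\mathcal E(g)}{\int g^2d\mu},\qquad\lambda_\partial(K,f)=\inf_{g\in H^1_0(K)\setminus\{0\}}\frac{\mathcal E(g)}{\mathrm{Var}_\mu(g)}.$$

The first is the principal Dirichlet eigenvalue. The second is the spectral gap among functions that are constant on $\partial K$. Clearly $\lambda_\partial\ge\lambda_D$.

**Assumption 2.1 (Domain).** One of the following holds, where boxes have arbitrary side lengths.

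- (a) $K$ is a box of even dimension.
- (b) $K=\mathcal C\times B$, where $\mathcal C\subset\mathbb R^d$ is a convex polytope and $B$ is a box, of dimension $3$ if $d$ is odd and $4$ if $d$ is even.
- (c) $K=\mathcal C\times B$, where $\mathcal C\subset\mathbb R^d$ is any bounded convex domain and $B$ is a box of dimension $3d$.

To sample on $\mathcal C$ in cases (b) and (c), take $f$ independent of the coordinates in $B$ and discard them. Then $\lambda_\partial(K,f)\ge\lambda_D(\mathcal C,f)$. The box $B$ may be arbitrarily large, so it need not supply any fast direction.

**Theorem 2.2.** *Under Assumption 2.1, there are constant anti-symmetric matrices $J^{(k)}$, $k\ge1$, depending only on $K$, with the following properties.*

*(i) Let $f$ be Lipschitz, $0<\lambda<\lambda_\partial(K,f)$ and $\varepsilon>0$. For all large $k$ and all $t\ge0$,*

$$\gamma_{J^{(k)}}(t)\le(1+\varepsilon)e^{-\lambda t},\qquad\mathrm{TV}(\mathrm{Law}(X_t),\mu)\le\mathcal Ke^{-\lambda t},$$

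*where $\mathcal K$ depends neither on $k$ nor on the initial density.*

*(ii) If $f$ is constant, then*

$$\inf_{J\ \mathrm{admissible}}\tau_J=\lim_{k\to\infty}\tau_{J^{(k)}}=\frac1{\lambda_\partial(K,0)}.$$

Linear potentials need no auxiliary coordinates and no special matrix.

**Theorem 2.3.** *Let $K$ be a convex polytope of even dimension. For Lebesgue almost every pair $(c,J)$ of a vector and a constant anti-symmetric matrix, the potential $f(x)=\langle c,x\rangle$ satisfies $\lambda_{aJ}\to\infty$ as $a\to\infty$.*

Section 2.1 proves a rigidity property of polytopes. Section 2.2 constructs the matrices, and Section 2.3 deduces both theorems.

### 2.1 Skew reflection on polytopes

Let $\mathcal C=\{x\in\mathbb R^m:\langle\mathbf n_i,x\rangle<c_i\text{ for all }i\}$ be a bounded polytope, with one inequality for each facet. Let $H_i$ be the hyperplane of facet $i$. Fix a vector $v$ parallel to no $H_i$. Call facet $i$ *upper* or *lower* according as $\langle\mathbf n_i,v\rangle$ is positive or negative; this is its *type*. The affine function

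$$t_i(x)=\frac{c_i-\langle\mathbf n_i,x\rangle}{|\langle\mathbf n_i,v\rangle|}$$

is the time needed to reach $H_i$ along $\pm v$.

Let $\mathcal F(x)$ be the set of facets containing an endpoint of the chord through $x$ in direction $v$. Thus $i\in\mathcal F(x)$ exactly when $t_i(x)$ is minimal among the facets of its type. Let $O_i$ be the open set on which $i$ is the only such minimizer. Since a facet is the closure of its relative interior,

$$i\in\mathcal F(x)\quad\Longrightarrow\quad x\in\overline{O_i}.\tag{2.2}$$

We work on $\Omega=\mathcal C\times(0,2)$, with points $z=(x,s)$, and extend $t_i$, $\mathcal F$ and $O_i$ independently of $s$. For an anti-symmetric $m\times m$ matrix $S$ and $T>0$, put

$$V=(v,0),\qquad Y(\eta)=(TS\eta,-\langle v,\eta\rangle),\qquad Y_i=Y(\mathbf n_i).$$

**Proposition 2.4.** *For almost every $(v,S)$ and all sufficiently large $T$, the following holds. Suppose that $G\in H^{1/2}_{\rm loc}(\Omega)$ and $\zeta\in\mathbb C$ satisfy*

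$$\partial_VG=\zeta G\ \text{ on }\Omega,\qquad\partial_{Y_i}G=0\ \text{ on }O_i\ \text{ for every }i.\tag{2.3}$$

*Then $\partial_{Y_i}G=0$ on all of $\Omega$, for every $i$.*

The proof uses three lemmas. Throughout, $N$ denotes a nonzero subspace spanned by some of the $\mathbf n_i$.

**Lemma 2.5 (General position).** *Almost every $(v,S)$ has these properties.*

- *(G1) The vector $v$ is parallel to no $H_i$, and to no hyperplane containing two distinct codimension-two flats of the form $H_i\cap H_j$.*
- *(G2) If $\mathbf n_a\notin N$, some $\xi\in SN+\mathbb Rv$ satisfies $\xi\perp N$ and $\langle\xi,\mathbf n_a\rangle=1$.*
- *(G3) Let $M\subset v^\perp$ be spanned by some gradients $\nabla(t_i-t_j)$ with $i,j$ of the same type. Then $\langle\cdot,S\,\cdot\rangle$ has rank at least $\min(2,\dim M,\dim N)$ on $M\times N$.*

*Proof.* Condition (G1) excludes finitely many hyperplanes of vectors. Fix $v$ satisfying it. Each of the finitely many remaining conditions follows from the non-vanishing of a polynomial in $S$. It suffices to check that these polynomials are not identically zero.

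For (G2), choose a basis $\eta_1,\dots,\eta_{k+1}$ of $N+\mathbb R\mathbf n_a$ whose first $k$ vectors span $N$, with $\langle v,\eta_1\rangle=1$ and $\langle v,\eta_l\rangle=0$ for $l>1$. Choose $S$ with $\langle\eta_{l+1},S\eta_l\rangle=1$, and $\langle\eta_j,S\eta_l\rangle=0$ for $|j-l|\ge2$. The inner products of $v,S\eta_1,\dots,S\eta_k$ with this basis form a triangular matrix with unit diagonal. Whenever this matrix of inner products is invertible, $\xi$ exists.

For (G3), take $\eta_1\in N\setminus v^\perp$. An anti-symmetric form is freely determined by its restriction to $v^\perp$ and by its pairing of $v^\perp$ with $\eta_1$. This gives rank one when $M\neq0$. If both dimensions are at least two, take $0\ne\eta_2\in N\cap v^\perp$ and independent $\xi_1,\xi_2\in M$, with $\xi_2$ not parallel to $\eta_2$. Prescribe $\langle\xi_1,S\eta_1\rangle=\langle\xi_2,S\eta_2\rangle=1$ and $\langle\xi_2,S\eta_1\rangle=0$. ∎

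Fix such a pair $(v,S)$ and a solution of (2.3). Define

$$A(z)=\{i:\partial_{Y_i}G=0\text{ in a neighborhood of }z\}.$$

By linearity, $A(z)$ contains every facet whose normal lies in the span of $\{\mathbf n_i:i\in A(z)\}$.

**Lemma 2.6 (Propagation).** *Let $U\subset\Omega$ be open and let $\mathcal F_0$ be a set of facets. Suppose that $z'$ minimizes $|A(\cdot)\cap\mathcal F_0|$ over $U$. Put*

$$A'=A(z')\cap\mathcal F_0,\qquad N=\mathrm{span}\{\mathbf n_i:i\in A'\},\qquad E=z'+\mathbb RV+Y(N).\tag{2.4}$$

*Then $A(\cdot)\cap\mathcal F_0=A'$ on the connected component of $E\cap U$ containing $z'$.*

*Proof.* Consider the points of $E\cap U$ where equality holds. Near such a point, every distribution $\partial_{Y_a}G$ is annihilated by $\partial_V-\zeta$ and by $\partial_{Y_i}$ for $i\in A'$. Its support is therefore locally invariant under translations parallel to $E$. So the set is relatively open.

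At a limit point $z\in U$ of the set, the definition of $A$ gives $A(z)\cap\mathcal F_0\subset A'$. Minimality gives equality, so the set is also relatively closed. ∎

Following a leaf of minimal dimension is an idea from the theory of orbits of vector fields [Sus73]. The main work is to extend the equations (2.3) across the boundaries of the sets $O_i$.

**Lemma 2.7.** *For every $z\in\Omega$, we have $\mathcal F(z)\subset A(z)$.*

*Proof.* We use induction on $|\mathcal F(z)|$. The case $|\mathcal F(z)|=2$ is (2.3). Otherwise, put $\mathcal F_0=\mathcal F(z)$. Let $\Lambda$ be the affine subspace defined by $t_i=t_j$ for all $i,j\in\mathcal F_0$ of the same type. It is a proper subspace, contains $z$, and is parallel to $V$. For $z'$ near $z$ we have $\mathcal F(z')\subset\mathcal F_0$, with equality only on $\Lambda$. By induction,

$$\mathcal F(z')\subset A(z')\cap\mathcal F_0\qquad\text{for }z'\notin\Lambda\text{ near }z.\tag{2.5}$$

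*Case 1: $\Lambda$ is a hyperplane.* If $\mathcal F_0$ had two facets of each type, their intersections would be two distinct flats in a hyperplane parallel to $v$, contrary to (G1). So some $j\in\mathcal F_0$ is alone in its type, and $z\in O_j$. Hence $A$ is constant on a short segment through $z$ in direction $Y_j$. By (G3), this segment crosses $\Lambda$. Near $z$, the set $\mathcal F$ is constant on each side of $\Lambda$. By (2.2), the segment therefore meets $O_i$ for every $i\in\mathcal F_0$. This proves the claim.

*Case 2: $\Lambda$ has codimension at least two.* The set $\mathcal F_0$ contains at most one pair of parallel facets. Indeed, two pairs would give two distinct parallel flats, one through each endpoint of the chord. These lie in a common hyperplane parallel to $v$, contrary to (G1).

If there is no parallel pair, let $\Lambda^+=\Lambda$. If $i,j$ is the pair, then near $z$ the set $O_i\cap O_j$ coincides with an open convex cone $\Gamma$ with apex $z$, possibly empty. This cone is disjoint from $\Lambda$ and invariant under translations along $\Lambda$. Put

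$$\Lambda^+=\Lambda\cup\big((\Lambda+\mathbb RY_i)\cap\Gamma\big).$$

Let $\mathrm{pr}$ be the affine quotient map that collapses $\Lambda$ to $0$. By convexity of $\Gamma$, the set $\Lambda^+$ is the preimage under $\mathrm{pr}$ of either $\{0\}$ or one closed ray from $0$. In particular, it lies in a hyperplane.

Let $B_\epsilon$ be the open ball of radius $\epsilon$ about $z$. The minimum of $|A(\cdot)\cap\mathcal F_0|$ on $B_\epsilon\setminus\Lambda^+$ is a bounded, monotone, integer-valued function of $\epsilon$. Fix $\epsilon$ so small that it has the same value for all smaller radii, and that the local statements above hold in $B_\epsilon$.

Suppose first that this minimum is $|\mathcal F_0|$. For $a\in\mathcal F_0$, the distribution $\partial_{Y_a}G\in H^{-1/2}_{\rm loc}(B_\epsilon)$ is then supported in a hyperplane. Such a distribution vanishes. Indeed, after a cutoff its Fourier transform is polynomial in the normal frequency, while $\int_{\mathbb R}(1+t^2)^{-1/2}dt=\infty$. The claim follows.

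Suppose instead that the minimum is smaller. Take a minimizer $z'$, as close to $z$ as we wish, and define $A',N,E$ by (2.4). Only finitely many $N$ can occur, so the constants $C$ below do not depend on $z'$. We claim that $(E\cap B_\epsilon)\setminus\Lambda^+$ is connected and dense in $E\cap B_\epsilon$.

If $\dim N=1$, then (2.5) shows that $\mathcal F(z')$ is the parallel pair $i,j$. Thus $z'\in\Gamma\setminus\Lambda^+$, and so $z'\notin\Lambda+\mathbb RY_i$. Hence $E$ misses $\Lambda^+$.

If $\dim N\ge2$, then $\dim\mathrm{pr}(E)\ge2$ by (G3). So $E\cap\Lambda^+$ has codimension at least two in $E$, unless $\mathrm{pr}(E)$ is a plane containing the ray. In that event $E\cap\Lambda^+$ is a half-hyperplane of $E$, whose edge $E\cap\Lambda$ passes within $C|z'-z|$ of $z$. The edge thus meets $B_\epsilon$, and the half-hyperplane does not disconnect $E\cap B_\epsilon$. This proves the connectedness claim.

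Lemma 2.6 and (2.5) now give

$$\mathcal F(z'')\subset A'\qquad\text{for all }z''\in(E\cap B_\epsilon)\setminus\Lambda^+.\tag{2.6}$$

Choose $a\in\mathcal F_0\setminus A'$, so that $\mathbf n_a\notin N$. By (G2), there is a direction parallel to $E$ along which $t_a$ decreases and every $t_i$ with $i\in A'$ is constant. For $i\in A'$ of the same type as $a$, we have $t_i(z)=t_a(z)$. Moving from $z'$ a distance at most $C|z'-z|$ therefore makes $t_a$ smaller than all these $t_i$. These strict inequalities hold on a nonempty open subset of $E\cap B_\epsilon$. This contradicts (2.6). ∎

*Proof of Proposition 2.4.* Each of the finitely many vectors $\xi=S\eta+cv$ chosen in (G2) has the lift

$$\hat\xi=Y(\eta/T)+cV=(\xi,-\langle v,\eta\rangle/T).$$

Take $T$ so large that $|\langle v,\eta\rangle|\operatorname{diam}(\mathcal C)<T|\xi|$ for all of them. From any point of $\Omega$, one of the rays in directions $\pm\hat\xi$ then leaves $\Omega$ through $\partial\mathcal C\times(0,2)$. Indeed, for one choice of sign, $s$ has room to move a distance at least one.

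Apply Lemma 2.6 with $U=\Omega$ and all facets. Since $E\cap\Omega$ is convex, $A=A'$ there. Suppose some facet $a$ is missing from $A'$, and follow the ray just described for the pair $(N,a)$. Along it, the $t_i$ with $i\in A'$ are constant and positive, while $\min_it_i\to0$. Eventually $\mathcal F\not\subset A'$, contrary to Lemma 2.7. So $A'$ contains every facet, and by minimality so does every $A(z)$. ∎

### 2.2 Construction of the anti-symmetric matrix

In this subsection, volume integrals and norms use Lebesgue measure. For constant $J$, define the anti-symmetric form

$$\mathcal B_J(u,h)=\int_K\langle\nabla u,J\nabla h\rangle .$$

For $h$ smooth on $\overline K$, the field $J\nabla h$ is divergence-free, so

$$\mathcal B_J(u,h)=\int_{\partial K}u\,\langle\mathbf n,J\nabla h\rangle\,d\sigma.\tag{2.7}$$

Let $\mathcal N_J\subset H^1(K)$ be the kernel of $\mathcal B_J$. Put

$$\operatorname{osc}(u)=\inf_{c\in\mathbb R}\|u-c\|_{L^2(\partial K)},\qquad\delta(J)=\sup\{\operatorname{osc}(u):u\in\mathcal N_J,\ \|\nabla u\|_2\le1\}.$$

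The trace map is compact, so $\operatorname{osc}$ is continuous along weakly convergent sequences in $H^1$.

**Proposition 2.8.** *Under Assumption 2.1, $\inf_J\delta(J)=0$.*

This property is invariant under invertible affine maps, so we may normalize all boxes. Let $Q=(0,1)^3$ and $K=\mathcal C\times Q^n$, where $\mathcal C\subset\mathbb R^m$ is a bounded convex domain. Write points as $(x,y_1,\dots,y_n)$, with

$$y_\beta=(p_\beta,q_\beta,r_\beta),\qquad s_\beta=p_\beta+r_\beta\in(0,2).$$

The section of $Q$ at level $s_\beta$ is a rectangle $R(s_\beta)$. In the coordinates $(p_\beta,q_\beta)$, its sides are $\varrho(s_\beta)=\min(s_\beta,2-s_\beta)$ and $1$.

Choose $v_1,\dots,v_n\in\mathbb R^m$ with $\langle v_\beta,\mathbf n\rangle\ne0$ almost everywhere on $\partial\mathcal C$. Almost every vector has this property, by Fubini's theorem. Choose also an anti-symmetric $m\times m$ matrix $S_0$ and rationally independent numbers $\alpha_1,\dots,\alpha_n$. With $\xi\wedge\xi'=\xi\xi'^\top-\xi'\xi^\top$, set

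$$w=\sum_\beta\alpha_\beta(e_{p_\beta}+e_{q_\beta}-e_{r_\beta}),$$

$$J_0=\sum_\beta(e_{p_\beta}-e_{r_\beta})\wedge e_{q_\beta},\qquad J_1=v_1\wedge w,\qquad J_2=S_0+\sum_\beta v_\beta\wedge e_{p_\beta}.$$

Each block of $J_0$ is the tridiagonal $3\times3$ matrix used in the experiments of [DFTWZ25]. We use the matrices

$$J_{\eta,\theta}=J_0+\eta(J_1+\theta J_2),\tag{2.8}$$

letting first $\eta\downarrow0$ and then $\theta\downarrow0$.

We need a classical compatibility condition at corners; see [Gri85, Section 1.5.2].

**Lemma 2.9.** *If an $H^1$ function on a rectangle has constant traces $c,c'$ on two adjacent sides, then $c=c'$.*

*Proof.* For almost every small $t$, the integral of $|\nabla u|^2$ over the quarter circle of radius $t$ about the corner is at least $2|c-c'|^2/(\pi t)$. Integrate in $t$. ∎

**Lemma 2.10.** *Let $u_{\eta,\theta}\in\mathcal N_{J_{\eta,\theta}}$ be bounded in $H^1(K)$. Let $u_\theta$ be a weak subsequential limit as $\eta\downarrow0$, and $u$ a weak subsequential limit of $u_\theta$ as $\theta\downarrow0$. Then the trace of $u$ is a function $G(x,s)$ of $x$ and $s=(s_1,\dots,s_n)$ alone. For each $\beta$, it is constant on almost every chord of $\mathcal C$ in direction $v_\beta$, endpoints included. Moreover,*

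$$\int_{\partial\mathcal C\times(0,2)^n}G\,\Big[\langle\mathbf n,S_0\nabla_x\psi\rangle+\sum_\beta\langle\mathbf n,v_\beta\rangle\,\partial_{s_\beta}\psi\Big]\,d\sigma\,ds=0\tag{2.9}$$

*for every $\psi\in C_c^\infty(\mathbb R^m\times(0,2)^n)$.*

*Proof.* Letting $\eta\downarrow0$ gives $u_\theta\in\mathcal N_{J_0}$. If $h\in\mathcal N_{J_0}$, then $\mathcal B_{J_0}(u_{\eta,\theta},h)=0$, and so

$$\mathcal B_{J_1+\theta J_2}(u_\theta,h)=0\qquad\text{for all }h\in\mathcal N_{J_0}.\tag{2.10}$$

Let $\Sigma_\beta$ be the part of $\partial K$ where $y_\beta\in\partial Q$, and let $y_{-\beta}$ denote the other blocks.

*Step 1: the kernel of $\mathcal B_{J_0}$.* For smooth $h$, Green's formula in the rectangles gives

$$\mathcal B_{J_0}(u,h)=\sum_\beta\int\Big(\oint_{\partial R(s_\beta)}u\,dh\Big)\,dx\,ds_\beta\,dy_{-\beta}.$$

So a smooth $h$ that is constant on all these closed curves belongs to $\mathcal N_{J_0}$. All test functions in Steps 2, 3 and 5 are of this kind.

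Conversely, multiplying $h$ by a compactly supported smooth function of $(x,s_\beta,y_{-\beta})$ isolates and localizes the term $\beta$. Hence every element of $\mathcal N_{J_0}$ is constant on almost every such curve. Its trace on $\Sigma_\beta$ has the form $G_\beta(x,s_\beta,y_{-\beta})$. This applies to $u_\theta$ and to $u$.

*Step 2: transport on $\Sigma_\beta$.* Summing over the six faces of $Q$ gives

$$\int_{\partial Q}\Phi(s_\beta)\,\mathbf n\,d\sigma=-\Big(\int_0^2\Phi\,\varrho'\Big)\nabla s_\beta.\tag{2.11}$$

Let $h=\phi(x,s_\beta,y_{-\beta})$, with $\phi$ smooth and compactly supported in $\mathcal C\times(0,2)\times Q^{n-1}$. For any constant $J$, (2.7) and (2.11) give

$$\mathcal B_J(u_\theta,h)=\int G_\beta\,\varrho'(s_\beta)\,\langle J\nabla s_\beta,\nabla h\rangle\,dx\,ds_\beta\,dy_{-\beta}.$$

Here $\varrho'=\pm1$, $J_1\nabla s_\beta=0$ and $J_2\nabla s_\beta=v_\beta$. Thus (2.10) yields $\partial_{v_\beta}G_\beta=0$. This passes from $u_\theta$ to $u$. From now on $G_\beta$ refers to $u$, and we extend it to $x\in\partial\mathcal C$ along chords in direction $v_\beta$.

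*Step 3: transport on $\partial\mathcal C\times Q^n$.* Let $U$ be the trace of $u$ on this set. Take $h=\phi(x)\chi(y)$ with $\chi\in C_c^\infty(Q^n)$, and let $\theta\downarrow0$ in (2.10). By (2.7),

$$\int U\,\langle\mathbf n,v_1\rangle\,\phi\,\partial_w\chi\,d\sigma\,dy=0 .$$

Hence $\partial_wU(x,\cdot)=0$ for almost every $x\in\partial\mathcal C$.

*Step 4: matching at the edges.* The sections of $K$ by planes parallel to $v_\beta$ and $w$ are rectangles. On almost every one, $u$ is in $H^1$ and its trace is the restriction of the full trace. By Step 3, the trace is constant on each side lying in $\partial\mathcal C\times Q^n$. By Step 2, it is constant on each side lying in $\Sigma_\beta$. Lemma 2.9 gives, almost everywhere,

$$U(x,y)=G_\beta(x,s_\beta,y^*_{-\beta})\tag{2.12}$$

whenever the chord of $Q^n$ through $y$ in direction $w$ has an endpoint $y^*$ with $y^*_\beta\in\partial Q$.

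Fix $(x,s)$, and glue opposite sides of $\prod_\beta R(s_\beta)$ to form a torus. The vector $w$ generates a linear flow with frequencies $(\alpha_\beta/\varrho(s_\beta),\alpha_\beta)_\beta$. When an orbit leaves one side of $R(s_\beta)$ and re-enters through the opposite side, the right side of (2.12) is unchanged. So $U$ is invariant under the flow on the torus. For almost every $s$ the frequencies are rationally independent, and therefore $U=U(x,s)$.

By (2.12) and Step 2, each $G_\beta$ also depends only on $(x,s)$. For $\beta\ne\beta'$, Lemma 2.9 in the variables $(q_\beta,q_{\beta'})$ gives $G_\beta=G_{\beta'}$. Call the common function $G$. By (2.12), its values on $\partial\mathcal C$ are those of $U$.

*Step 5: proof of (2.9).* Let $h=\phi(x,s)$ be smooth. Then $\partial_wh=0$, so

$$\mathcal B_{J_1}(u_\theta,h)=-\int_K\partial_wu_\theta\;\partial_{v_1}h=0 .$$

The last integral vanishes block by block, since $\partial_{v_1}h$ is constant on each rectangle and $u_\theta$ is constant on its boundary. By (2.10), $\mathcal B_{J_2}(u_\theta,h)=0$, and hence $\mathcal B_{J_2}(u,h)=0$.

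Evaluate this by (2.7), writing $\bar\varrho(s)=\prod_\beta\varrho(s_\beta)$. By (2.11) and Step 2, the contribution of $\Sigma_\beta$ is

$$\int_{\mathcal C\times(0,2)^n}G\,(\partial_{s_\beta}\bar\varrho)\,\partial_{v_\beta}\phi=\int_{\partial\mathcal C\times(0,2)^n}G\,(\partial_{s_\beta}\bar\varrho)\,\phi\,\langle\mathbf n,v_\beta\rangle .$$

The contribution of $\partial\mathcal C\times Q^n$ is

$$\int_{\partial\mathcal C\times(0,2)^n}G\,\bar\varrho\,\Big[\langle\mathbf n,S_0\nabla_x\phi\rangle+\sum_\beta\langle\mathbf n,v_\beta\rangle\,\partial_{s_\beta}\phi\Big].$$

Their sum is (2.9) with $\psi=\bar\varrho\phi$. For general $\psi$, mollify the Lipschitz function $\psi/\bar\varrho$ in $s$ and use dominated convergence. ∎

*Proof of Proposition 2.8.* For a planar box and $J=e_1\wedge e_2$, we have $\mathcal B_J(u,h)=\oint u\,dh$, so $\delta(J)=0$.

In the other cases, suppose that $\inf_J\delta(J)>\delta_0>0$. Choose $u_{\eta,\theta}\in\mathcal N_{J_{\eta,\theta}}$ with mean zero, $\|\nabla u_{\eta,\theta}\|_2\le1$ and $\operatorname{osc}(u_{\eta,\theta})\ge\delta_0$. An iterated weak limit $u$ has $\operatorname{osc}(u)\ge\delta_0$. It therefore suffices to choose the parameters so that $G$ in Lemma 2.10 must be constant.

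In case (c), take $n=m=d$, $S_0=0$, and a basis $v_1,\dots,v_d$. Then $G=G(s)$. In (2.9), take $\psi=\langle b,x\rangle\chi(s)$ near $\overline{\mathcal C}$. Since $\int_{\partial\mathcal C}\langle b,x\rangle\mathbf n\,d\sigma=|\mathcal C|\,b$, we obtain $\sum_\beta\langle b,v_\beta\rangle\partial_{s_\beta}G=0$ for every $b$. So $G$ is constant.

In case (b), and in case (a) with dimension at least four, $K$ is the product of $Q$ and a polytope of odd dimension $m$. Call this polytope $\mathcal C$. Take $n=1$, $v_1=v$ and $S_0=TS$, with $v,S,T$ as in Proposition 2.4. Since $m+1$ is even, we may also require that

$$\begin{pmatrix}S&v\\-v^\top&0\end{pmatrix}$$

be invertible. Then $V$ and the $Y_i$ span $\mathbb R^{m+1}$.

The function $G$ is the trace of $u$ on the face $q_1=0$, so it belongs to $H^{1/2}_{\rm loc}(\Omega)$. It satisfies $\partial_VG=0$. By (2.9), its restriction to the product of facet $i$ with $(0,2)$ is invariant along $Y_i$. On $O_i$, the function $G$ is the pullback of that restriction along $V$, so $\partial_{Y_i}G=0$ there. Proposition 2.4 shows that $G$ is constant. ∎

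### 2.3 Continuous-time analysis

We first turn Proposition 2.8 into a boundary estimate that does not involve $f$.

**Lemma 2.11.** *Under Assumption 2.1, for each $k\ge1$ there is a constant anti-symmetric $J^{(k)}$ with the following property. If $u\in H^1(K)$ and $\varphi\in L^2(K)$ satisfy*

$$\int_K\langle\nabla u,(I+J^{(k)})\nabla h\rangle=\int_K\varphi h\qquad\text{for all }h\in H^1(K),$$

*then*

$$\operatorname{osc}(u)\le\frac1k\Big(\|\nabla u\|_2+\frac{\|\varphi\|_2}{1+\|J^{(k)}\|}\Big).$$

*Proof.* Choose $J$ with $\delta(J)<1/k$. We show that $J^{(k)}=aJ$ works for all large $a$. Otherwise there are counterexamples $(u_a,\varphi_a)$ with $a\to\infty$, normalized to have $\int u_a=0$ and $\operatorname{osc}(u_a)=1$. Then $\|\nabla u_a\|_2\le k$, and $\varphi_a/a$ is bounded in $L^2$.

Divide the equation by $a$ and take weak limits $u$ of $u_a$ and $\varphi$ of $\varphi_a/a$. We get $\mathcal B_J(u,h)=\int\varphi h$. The left side vanishes for $h\in C_c^\infty(K)$, so $\varphi=0$. Thus $u\in\mathcal N_J$, and $1=\operatorname{osc}(u)\le k\,\delta(J)<1$, a contradiction. ∎

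The next lemma is a standard variational bound; compare [DLP16].

**Lemma 2.12.** *Let $J$ be admissible and let $g\in H^1(K)$ be non-constant. If $\int\langle\nabla u,J\nabla g\rangle d\mu=0$ for all $u\in H^1(K)$, then*

$$\tau_J\ge\frac{\mathrm{Var}_\mu(g)}{\mathcal E(g)}.$$

*Moreover, $\tau_J\ge\tau_0/(1+\|J\|_\infty^2)$ for every admissible $J$.*

*Proof.* Normalize $g$ to have mean zero and variance one, and let $u=\int_0^\infty P_tg\,dt$. Then $-\mathcal Lu=g$, so $\mathcal E(u)=\int gu\,d\mu\le\tau_J$ and $\mathcal E_J(u,g)=1$. Under the hypothesis, Cauchy–Schwarz gives $1\le\tau_J\,\mathcal E(g)$. Without it, we get $1\le(1+\|J\|_\infty^2)\,\tau_J\,\mathcal E(g)$, and we minimize over $g$. ∎

*Proof of Theorem 2.2.* Fix $\lambda<\lambda'<\lambda_\partial(K,f)$. There is a constant $C$ such that

$$\lambda'\,\mathrm{Var}_\mu(u)\le\mathcal E(u)+C\operatorname{osc}(u)^2,\qquad u\in H^1(K).\tag{2.13}$$

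Otherwise, a weak limit of normalized counterexamples would have variance one, constant trace, and energy at most $\lambda'$. This contradicts the definition of $\lambda_\partial$.

Take $J=J^{(k)}$ from Lemma 2.11. Let $u_t=P_tu_0$, where $u_0$ has mean zero and norm one in $L^2(\mu)$. Testing the equation for $u_t$ against $e^fh$ shows that Lemma 2.11 applies with

$$\varphi=-\mathcal Lu_t-\langle\nabla u_t,(I+J)\nabla f\rangle .$$

By (2.1) and (2.13), the function $y(t)=\|u_t\|^2_{L^2(\mu)}$ satisfies

$$\lambda'y(t)\le(1+\kappa)\,\mathcal E(u_t)+\frac{\kappa}{t^2},\qquad\kappa=\frac{C'}{k^2},$$

where $C'$ depends only on $K$, $f$ and $\lambda'$. Therefore

$$y'(t)\le-\frac{2\lambda'}{1+\kappa}\,y(t)+\frac{2\kappa}{t^2}.$$

Integrating from $1/k$, where $y\le1$, gives

$$\gamma_{J^{(k)}}(t)^2\le\exp\Big(-\frac{2\lambda'(t-1/k)}{1+\kappa}\Big)+\frac{2C'}{k},\qquad t\ge1/k .$$

Choose $t_1>0$ with $e^{\lambda t_1}\le1+\varepsilon$. For large $k$ we have $\gamma_{J^{(k)}}(t_1)\le e^{-\lambda t_1}$. Since $\gamma_J$ is submultiplicative and at most one, the first bound in (i) follows.

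The adjoint semigroup contracts $L^1(\mu)$ and satisfies the energy identity in (2.1), which does not involve $J$. Nash's inequality on $K$ therefore bounds $\|P_1^*\|_{L^1(\mu)\to L^2(\mu)}$ independently of $J$. Applying the $L^2$ bound after time one gives the total variation bound.

For (ii), part (i) gives $\limsup_k\tau_{J^{(k)}}\le1/\lambda_\partial$. Conversely, let $J$ be admissible and $g\in C_c^\infty(K)\setminus\{0\}$. Then $J\nabla g$ is divergence-free with compact support. Since $f$ is constant, Lemma 2.12 applies. Taking the supremum over $g$ gives $\tau_J\ge1/\lambda_\partial$. ∎

*Proof of Theorem 2.3.* In even dimension, almost every $J$ is invertible. Hence, for almost every $(c,J)$, Proposition 2.4 applies to the polytope $K$ and the pair $(v,S)=(Jc,J)$.

Suppose that $\lambda_{aJ}$ stays bounded along a sequence $a\to\infty$. Take mean-zero eigenfunctions $u_a$ of norm one, whose eigenvalues $z_a$ have bounded real parts. Then $\mathcal E(u_a)=\mathrm{Re}\,z_a$ is bounded, and the sector estimate shows that $z_a/a$ is bounded. Along a subsequence, $z_a/a\to\zeta$ and $u_a\to G$ weakly in $H^1$ and strongly in $L^2$. The limit has mean zero and norm one.

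Test the eigenvalue equation against $e^fh$, divide by $a$, and pass to the limit:

$$\mathcal B_J(G,h)+\int_Kh\,\partial_vG=\zeta\int_KGh .$$

Compactly supported $h$ give $\partial_vG=\zeta G$. It follows that $\mathcal B_J(G,h)=0$ for all $h$. By (2.7), the trace of $G$ on facet $i$ is invariant along $J\mathbf n_i$. On $O_i$ we have

$$G(x)=e^{\mp\zeta t_i(x)}\,G\big(x\pm t_i(x)v\big),$$

with the sign determined by the type of $i$. Since $t_i$ is constant along $J\mathbf n_i$, we get $\partial_{J\mathbf n_i}G=0$ on $O_i$.

Regard $G$ as a function independent of $s$. Proposition 2.4 gives $\partial_{J\mathbf n_i}G=0$ throughout $K$, for all $i$. These directions span the whole space, so $G$ is constant. This contradicts its normalization. ∎

**Remark 2.13.** The matrices have the explicit form $aJ_{\eta,\theta}$, but the proof gives no bounds on $a$, $\eta$ or $\theta$. Large matrices are unavoidable: by Lemma 2.12, a speed-up by a factor $R$ requires $\|J\|^2\ge R-1$. We make no claim about the iteration complexity of a discretization.

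## 3 Examples

### 3.1 Uniform distribution on a box

**Corollary 3.1.** *Let $K$ be a box with sides $\ell_1,\dots,\ell_d$, and let $f=0$. If $d$ is even, then*

$$\frac{1-(8/\pi^2)^d}{\pi^2\sum_i\ell_i^{-2}}\le\inf_J\tau_J\le\frac1{\pi^2\sum_i\ell_i^{-2}}.$$

*For a cube, the best speed-up $R_d=\tau_0/\inf_J\tau_J$ over constant matrices satisfies*

$$d\le R_d\le\frac d{1-(8/\pi^2)^d}\quad(d\text{ even}),\qquad1\le R_d\le\frac{12}{\pi^2}\quad(d\text{ odd}).$$

*Proof.* On $\prod_i(0,\ell_i)$, the first Dirichlet eigenfunction is $g=\prod_i\sin(\pi x_i/\ell_i)$, with eigenvalue $\pi^2\sum_i\ell_i^{-2}$. Its variance is $(1-(8/\pi^2)^d)\int g^2d\mu$. Theorem 2.2(ii) gives the first claim.

A cube of side $\ell$ has $\tau_0=\ell^2/\pi^2$, which settles the even case. If $d$ is odd, every $J$ annihilates a unit vector $b$. Lemma 2.12 with $g=\langle b,x\rangle$ gives $\tau_J\ge\ell^2/12$. ∎

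### 3.2 Truncated normal and non-log-concave targets

Let $f\in C^2(\overline K)$. For $g\in C_c^\infty(K)$ and $h=ge^{-f/2}$,

$$\int|\nabla g|^2e^{-f}=\int|\nabla h|^2+\int\Big(\tfrac14|\nabla f|^2-\tfrac12\Delta f\Big)h^2 .$$

On $K=(-1,1)^d$ with $d$ even, Theorem 2.2 therefore gives every positive rate below

$$\frac{\pi^2d}4-\frac12\sup_K\Delta f .$$

For the truncated standard normal law, this is $(\pi^2/4-1/2)\,d$, whereas the reversible gap does not depend on $d$. If $\Delta f\le0$, it is at least $\pi^2d/4$, regardless of the size of $f$. This covers concave potentials and multilinear spin glass Hamiltonians.

The skew reflection is essential here. Consider the concave Curie–Weiss potential

$$f(x)=-4d\,\bar x^2,\qquad\bar x=\frac1d\sum_ix_i .$$

Restricting to the positive orthant and using Jensen's inequality, the uniform average of $e^{-f}$ is at least $(e/2)^d$. Hence

$$\mu(|\bar x|\le1/8)\le e^{d/16}(2/e)^d\le e^{-d/5}.$$

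Let $g=\max(-1,\min(1,8\bar x))$. Then $e^{-f}\nabla g$ is a gradient. If $J$ is admissible and $J\mathbf n=0$ on $\partial K$, as in [WTWZ25], the hypothesis of Lemma 2.12 therefore holds. We obtain

$$\tau_J\ge\frac d{64}\big(e^{d/5}-1\big),$$

however large $J$ is. In contrast, $\limsup_k\tau_{J^{(k)}}\le4/(\pi^2d)$.

### 3.3 General convex domains

Let $\mathcal C\subset\mathbb R^d$ be a bounded convex domain with inradius $r_{\mathcal C}$. Let $\lambda_0(\mathcal C)$ be the reversible gap for its uniform law. With the auxiliary coordinates of Assumption 2.1, Theorem 2.2 gives every rate below

$$\lambda_D(\mathcal C,0)\ge\max\Big\{\frac{\pi^2}{4r_{\mathcal C}^2},\ \frac{d^2}{4(d+2)}\,\lambda_0(\mathcal C)\Big\}.$$

The first bound is the Hersch–Protter inequality [Pro81]. For the second, the Faber–Krahn and Szegő–Weinberger inequalities state that, at fixed volume, a ball minimizes $\lambda_D$ and maximizes $\lambda_0$ [Hen06]. On the unit ball, a linear test function gives $\lambda_0\le d+2$. Also,

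$$d\int g^2=-2\int g\,\langle x,\nabla g\rangle\le2\|g\|_2\|\nabla g\|_2\qquad(g\in H^1_0)$$

gives $\lambda_D\ge d^2/4$. Thus every convex body admits a speed-up of order at least $d$, and a relaxation time that does not depend on its diameter.

The auxiliary coordinates cannot be dropped for all domains. Let $K$ be the unit ball, $d\ge2$. Given a constant $J$, let $\Pi$ be the orthogonal projection onto a $J$-invariant plane. By (2.7), $g=|\Pi x|^2$ satisfies the hypothesis of Lemma 2.12. We have $\mathcal E(g)=8/(d+2)$ and $\mathrm{Var}_\mu(g)=4d/((d+2)^2(d+4))$, so

$$\tau_J\ge\frac d{2(d+2)(d+4)},\qquad\text{whereas}\qquad\frac1{\lambda_\partial}\le\frac4{d^2}.$$

**Remark 3.2.** For quadratic potentials, [DFTWZ25] states an explicit rate that grows without bound as an invertible $J$ is scaled up. That statement cannot hold in general: on a centered ball with $f=|x|^2$, the law of $|X_t|$ does not depend on $J$. We have not used it.

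## 4 Conclusion

Constant skew reflection can make a constrained diffusion relax as fast as a diffusion that is absorbed at the boundary decays. This determines the optimal relaxation time for the uniform law on even-dimensional boxes. It gives target-independent acceleration there and, with auxiliary coordinates, on every bounded convex domain. We leave open quantitative bounds on the matrices, the optimal constant matrix for general non-uniform targets, and whether every even-dimensional polytope attains the Dirichlet rate without auxiliary coordinates.
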